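# A Note on the Volume Gap Between Sparsely Convex Confidence Regions and the Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparsely convex set is an intersection of convex constraints, each involving at most $s$ of $d$ coordinates. We ask how close such a set, with a fixed Gaussian coverage probability above one half, can come to the volume of the optimal ellipsoid. Suppose that $s/\log d\to\infty$ and that $d/s$ grows faster than every power of $\log d$, and put $\kappa=\log(d/s)/s$. For identity covariance, the smallest possible logarithm of the volume ratio is asymptotic to
$$\frac{4}{\sqrt\pi}\,d\kappa\,\frac{\sqrt{\log(1/\kappa)}}{\log\log(1/\kappa)}.$$
Products of Euclidean balls only reach $d\sqrt\kappa$, while the optimum without convexity is $d\kappa/2$. Up to a constant factor, the lower bound holds for all covariance matrices with bounded condition number.

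## 1. Introduction

Among all sets with a given Gaussian probability, an ellipsoid has the least volume. In high dimensions one often uses simpler sets, such as the $s$-sparsely convex sets in the central limit theorem of Chernozhukov et al. (2017). Klaassen (2021) found that products of $\ell_p$-balls on disjoint blocks of a large fixed size $s$ can be exponentially smaller than the hypercube with the same coverage. This note determines how far that gain can be pushed when $s$ grows faster than $\log d$ and $d/s$ grows faster than all powers of $\log d$. We allow any number of overlapping constraints of any convex shape. For independent Gaussian coordinates, we obtain the remaining gap to the ellipsoid with its exact constant.

The closest related work concerns the approximation of convex bodies. Dey et al. (2015) approximate polytopes by sparse inequalities in Hausdorff distance. Kur (2020) and Gorodzha et al. (2026) approximate the ball in volume with a limited number of facets or vertices. De et al. (2024) approximate $\ell_p$-balls by intersecting constraints on random subsets of coordinates, with error measured in Gaussian probability. Such an error bound does not control the volume, which may be carried by a set of tiny probability. We are not aware of earlier work that determines the order of the volume gap in our range.

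Our upper bound uses random constraints, as do Talagrand (1996), O'Donnell and Wimmer (2007) and De et al. (2024). Its choice of thresholds is related to the random embeddings into $\ell_\infty$ of Andoni et al. (2017). The lower bound inspects violated constraints one at a time, in the spirit of Håstad (1986) and Moser and Tardos (2010). The new ingredients are a coupling adapted to halfspaces and a matching decomposition of $x^2/2$ into exponentials.

## 2. Notation

Fix $\alpha\in(0,\frac12)$ and let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma=\Sigma_d$ has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$. We write $V$ for Lebesgue measure, $\varphi$ for the standard normal density, $x_J$ for a subvector and $\|x\|_0$ for the number of non-zero entries. Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. The constants $c,C>0$ may change from line to line and may depend on $\alpha$ and other fixed parameters.

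Throughout, the integer $s=s_d$ satisfies
$$\frac{s}{\log d}\to\infty,\qquad \frac{\log(d/s)}{\log\log d}\to\infty. \tag{2.1}$$
Define
$$\ell:=\log(d/s),\qquad \kappa:=\frac{\ell}{s},\qquad a:=1+\sqrt{2\log(1/\kappa)},$$
$$\rho:=\frac4{\sqrt\pi}\,\kappa\,\frac{\sqrt{\log(1/\kappa)}}{\log\log(1/\kappa)}\sim\sqrt{\frac2\pi}\,\frac{\kappa a}{\log a}.$$
We will often use that $\kappa\to0$, $a\le2\sqrt{\log s}$ and $d\kappa=\ell e^{\ell}$, and that every fixed power of $\log d$ is $e^{o(\ell)}$.

Let $H(x):=\frac12x^T\Sigma^{-1}x$ and $v(u):=(2\pi)^{d/2}(\det\Sigma)^{1/2}e^u$, so that $X$ has density $1/v(H(x))$. Let $h$ be the $(1-\alpha)$-quantile of $H(X)\sim\mathrm{Gamma}(d/2,1)$. The optimal ellipsoid is $\mathcal E:=\{H\le h\}$. By the central limit theorem and Stirling's formula, $d/2\le h\le d/2+C\sqrt d$, and the density of $H(X)$ is of order $d^{-1/2}$ on $[h-1,h+1]$. Consequently
$$c\,d^{-1/2}v(h)\le V(\mathcal E)\le v(h). \tag{2.2}$$

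## 3. Main Results

If an estimator $\hat\vartheta$ has error $\hat\vartheta-\vartheta=X$, then every set $A$ with $P(X\in A)\ge1-\alpha$ gives a confidence region $\hat\vartheta-A$. We measure its size by
$$\Delta(A):=\frac1d\log\frac{V(A)}{V(\mathcal E)}\ge0 .$$

**Definition 3.1.** A set $A\subset\mathbb R^d$ is *$s$-local* if $A=\bigcap_{q=1}^QA_q$ for Borel sets $A_q$ such that membership in $A_q$ depends only on a set $J_q$ of at most $s$ coordinates. It is *$s$-sparsely convex* if the $A_q$ can also be chosen convex.

The number $Q$ is unrestricted. Countable intersections give the same classes, since constraints with the same $J_q$ can be merged. Let $\Delta^{sp}$ and $\Delta^{loc}$ be the infima of $\Delta(A)$ over the $s$-sparsely convex and the $s$-local sets with $P(X\in A)\ge1-\alpha$.

**Theorem 1.** *Assume (2.1). If $\Sigma$ is diagonal, then*
$$\Delta^{sp}=(1+o(1))\,\rho\qquad\text{and}\qquad\Delta^{loc}=(1+o(1))\,\frac\kappa2 .$$

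Thus convexity of the constraints increases the gap by an unbounded factor, although $\mathcal E$ itself is convex. For example, if $s=\lfloor d^\gamma\rfloor$ with $0<\gamma<1$, then
$$d\,\Delta^{sp}\sim\frac{4(1-\gamma)\sqrt\gamma}{\sqrt\pi}\;\frac{d^{1-\gamma}(\log d)^{3/2}}{\log\log d}.$$

**Theorem 2.** *Assume (2.1) and put $\theta:=\lambda_{\min}\operatorname{tr}(\Sigma^{-1})/d\in[\lambda_{\min}/\lambda_{\max},1]$. Then*
$$\Delta^{sp}\ge(\theta-o(1))\,\rho,\qquad \Delta^{loc}\ge(\theta-o(1))\,\kappa/2 .$$
*If $\Sigma^{-1}=L^TL$ for a square matrix $L$ with at most $k$ non-zero entries per row, where $k$ is fixed, then also*
$$\Delta^{sp}\le(k+o(1))\,\rho,\qquad \Delta^{loc}\le(k+o(1))\,\kappa/2 .$$

Rescaling the coordinates reduces Theorem 1 to $\Sigma=I$, where $\theta=k=1$. It therefore suffices to prove Theorem 2.

### 3.1. The lower bounds

We couple $X$ with a slightly more dispersed vector $X'$, in such a way that a constraint violated by $X'$ has a non-negligible chance of being violated by $X$ too. This will force $X'$ to lie close to $A$ when $X\in A$.

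**Lemma 1.** *Let $(Y_j,Z_j)$, $j\le d$, be i.i.d. pairs whose law may depend on $d$, and put $\zeta_j:=Z_j-Y_j$. Fix $\varepsilon\in(0,1)$ and assume the following.*

*(i) $Z_1\sim\mathcal N(0,1)$, the pair $(-Y_1,-Z_1)$ has the same law as $(Y_1,Z_1)$, and $Y_1$ has a density $f$ with $\int f^2/\varphi=1+o(\kappa)$.*

*(ii) $\zeta_1$ takes values in a set $D\ni0$ of bounded cardinality, $P(\zeta_1\ne0\mid Y_1)\le a\kappa$, and $|Y_1|,|Z_1|\le a$ whenever $\zeta_1\neq0$.*

*(iii) For all $y,w\in\mathbb R^s$,*
$$P\Big(\sum_{j\le s}w_j\zeta_j\ge0\ \Big|\ (Y_1,\dots,Y_s)=y\Big)\ge\beta:=e^{-(1-\varepsilon/2)\ell}.$$

*Then $\Delta^{sp}\ge\frac\theta2(\mathbb EY_1^2-1)-o(\kappa)$. If the bound in (iii) holds for the event $\{\zeta_1=\dots=\zeta_s=0\}$, the same conclusion holds for $\Delta^{loc}$.*

*Proof.* By scaling, assume $\lambda_{\min}=1$. Then $\Omega:=\Sigma^{-1}\preceq I$ and $\operatorname{tr}\Omega=d\theta$. Take an independent $G\sim\mathcal N(0,\Sigma-I)$ and put $X=Z+G$ and $X'=Y+G$. Let $A=\bigcap_qA_q$ have coverage at least $1-\alpha$. In the convex case we replace each $A_q$ by its closure, which changes $A$ by a null set. All bounds below are uniform in $A$.

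*Step 1: $X'$ is close to $A$.* Condition on $(Y,G)$ and reveal the $\zeta_j$ adaptively. Start with $S_0=\emptyset$. Let $W^t$ agree with $X$ on $S_t$ and with $X'$ elsewhere. If $W^t\in A$, stop. Otherwise take the least $q$ with $W^t\notin A_q$, reveal $\zeta_j$ for $j\in J_q\setminus S_t$, and put $S_{t+1}=S_t\cup J_q$.

Call this step *fatal* if $W^{t+1}\notin A_q$. Since $W^{t+1}$ agrees with $X$ on $J_q$, a fatal step implies $X\notin A$.

Given the past, the unrevealed $\zeta_j$ are independent and have their conditional laws given $Y_j$. In the convex case, there is a vector $w$ supported on $J_q$ with $w^Tx<w^TW^t$ for all $x\in A_q$. The step is then fatal whenever $\sum_{j\in J_q\setminus S_t}w_j\zeta_j\ge0$. In the local case, it is fatal whenever all these $\zeta_j$ vanish. In both cases, each step is fatal with conditional probability at least $\beta$. With $n_0:=\lceil\beta^{-1}\log d\rceil$ we obtain
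$$P(X\in A\text{ and at least }n_0\text{ steps are made})\le(1-\beta)^{n_0}\le1/d.$$

The first $n_0$ steps reveal at most $n_0s$ variables. By (ii), the number $N$ of non-zero ones satisfies $\mathbb E2^N\le(1+a\kappa)^{n_0s}\le e^{n_0a\ell}$. Hence $P(N>n_1)\le1/d$ for $n_1:=\lceil2(n_0a\ell+\log d)\rceil$.

Let $A^+$ be the union of the translates $A-z$ over all $z\in D^d$ with $\|z\|_0\le n_1$. There are at most $(|D|d)^{n_1}$ of them, and $n_1\log d\le e^{(1-\varepsilon/2+o(1))\ell}=o(d\kappa)$. Therefore
$$P(X\in A,\ X'\notin A^+)\le2/d,\qquad V(A^+)\le e^{o(d\kappa)}V(A). \tag{3.1}$$

*Step 2: $X'$ lies further out than $X$.* We have
$$2\big(H(X')-H(X)\big)=\sum_j\Omega_{jj}(Y_j^2-Z_j^2)-\sum_{i\ne j}\Omega_{ij}\zeta_i(Y_j+Z_j)-2\zeta^T\Omega G .$$
Each bound in this step holds with probability $1-O(1/d)$.

The first sum has mean $d\theta(\mathbb EY_1^2-1)$. Its terms are independent, bounded by $a^2$, and non-zero with probability at most $a\kappa$. By Bernstein's inequality, it is within $\sqrt{d\kappa}(\log d)^C$ of its mean.

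For the other terms, the exponential moment bound of Step 1 gives $\|\zeta\|_0\le3ad\kappa$, and a union bound gives $\|Z\|_\infty\le2\sqrt{\log d}$. Thus
$$\|\zeta\|_2^2\le12a^3d\kappa,\qquad\|Y+Z\|_\infty\le4\sqrt{\log d}.$$
By (i), we may multiply the pairs $(Y_j,Z_j)$ by independent random signs. Given the pairs, the second sum is then a polynomial of degree two in the signs, with second moment at most $2\|\zeta\|_2^2\|Y+Z\|_\infty^2$. For $p\ge2$, the $L^p$-norm of such a polynomial is at most $p-1$ times its $L^2$-norm (Bonami, 1970). Markov's inequality with $p=\log d$ bounds its absolute value by $\sqrt{d\kappa}(\log d)^C$.

Given $\zeta$, the last term is centered normal with variance $4\zeta^T(\Omega-\Omega^2)\zeta\le4\|\zeta\|_2^2$, so it obeys the same bound. Since $\sqrt{d\kappa}(\log d)^C=o(d\kappa)$, we have, with probability $1-O(1/d)$,
$$H(X')-H(X)\ge\tfrac12d\theta(\mathbb EY_1^2-1)-o(d\kappa), \tag{3.2}$$
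where the error term is deterministic.

*Step 3: passing to volume.* The coverage condition gives
$$P(X\in A,\ H(X)\ge h-1)\ge P(h-1\le H(X)\le h)\ge cd^{-1/2}.$$
By (3.1) and (3.2), there is a number $h'=h+\frac12d\theta(\mathbb EY_1^2-1)-o(d\kappa)$ such that $A^*:=A^+\cap\{H\ge h'\}$ satisfies $P(X'\in A^*)\ge cd^{-1/2}$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of $(Y,G)$ with respect to $(Z,G)$, yields
$$P(X'\in A^*)^2\le\Big(\int f^2/\varphi\Big)^dP(X\in A^*).$$
Hence $P(X\in A^*)\ge e^{-o(d\kappa)}$. The density of $X$ is at most $1/v(h')$ on $A^*$, so $V(A^+)\ge v(h')e^{-o(d\kappa)}$. Now apply (3.1) and (2.2). ∎

To verify (iii), we use an averaging argument familiar from the problem of Manickam and Singhi (1988) on non-negative subset sums.

**Lemma 2.** *Let $M\ge2$ be an integer and let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with mean $M^{-2}$. For every $w\in\mathbb R^n$,*
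$$P\Big(\sum_jw_j(M\eta_j-1)\ge0\Big)\ge\frac{(2M)^{-n/M}}{2M^2}.$$

*Proof.* Add zero coefficients and split the indices into $\lceil n/M\rceil$ groups of size $M$. A group contains exactly one success with probability $M^{-1}(1-M^{-2})^{M-1}\ge1/(2M)$. Condition on this happening in every group. The conditional law is invariant under a simultaneous cyclic shift within all groups. The values of the sum under the $M$ shifts add up to zero, so one of them is non-negative. The conditional probability is therefore at least $1/M$. ∎

*Proof of the lower bounds in Theorem 2.* Fix a small $\varepsilon>0$. We build the pair in Lemma 1 from a rate $r\le a\kappa$ and a symmetric, possibly random, rule for moving points of $[-1/\varepsilon,1/\varepsilon]$. Let
$$f_0:=(1-\varepsilon)\,r\,\varphi\,1_{[-1/\varepsilon,1/\varepsilon]},$$
and let $f_1$ be the density of the image of $f_0$ under the rule. Both rules below will satisfy
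$$f_1\le\kappa^{\varepsilon}\varphi. \tag{3.3}$$
Then $f:=\varphi+f_0-f_1\ge(1-\varepsilon)\varphi$ is a probability density.

Draw $Y_1$ from $f$. Given $Y_1=y$, obtain $Z_1$ by applying the rule with probability $f_0(y)/f(y)\le r$, and put $Z_1=y$ otherwise. Then $Z_1$ has density $f-f_0+f_1=\varphi$, and
$$\int\frac{f^2}\varphi-1\le\int\frac{f_0^2+f_1^2}{\varphi}\le r^2+r\kappa^\varepsilon=o(\kappa).$$
So (i) holds.

*The convex case.* Put $M:=\lfloor(1-\varepsilon)a/\varepsilon\rfloor$ and $r:=(1-\varepsilon)\kappa M/\log(2M)$. The rule is
$$y\mapsto y+\varepsilon\operatorname{sgn}(y)(M\eta-1),\qquad \eta\sim\mathrm{Bernoulli}(M^{-2}).$$
It usually makes a small step inwards and occasionally a long jump outwards. We have $f_1\le2r\varphi(0)$, and $f_1$ is supported on $|z|\le1/\varepsilon+(1-\varepsilon)a\le a$. On this support, $\varphi\ge\kappa^{(1-\varepsilon)^2+o(1)}$. This gives (3.3) and (ii).

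Given $Y$, the expected number of indices $j\le s$ to which the rule is applied is at most $sr$. Condition on the set of these indices, apply Lemma 2, and then use Jensen's inequality. The probability in (iii) is at least
$$\frac{(2M)^{-sr/M}}{2M^2}=\frac{e^{-(1-\varepsilon)\ell}}{2M^2}\ge\beta .$$
Finally, $\mathbb E(1-M\eta)=1-1/M$ and $\mathbb E(M\eta-1)^2\le2$, so
$$\frac{\mathbb EY_1^2-1}2\ge(1-\varepsilon)\,r\varepsilon\left[\Big(1-\frac1M\Big)\int_{-1/\varepsilon}^{1/\varepsilon}|y|\varphi(y)\,dy-\varepsilon\right].$$
Here $r\varepsilon\sim(1-\varepsilon)^2\kappa a/\log a$, and the integral tends to $\sqrt{2/\pi}$ as $\varepsilon\to0$. Apply Lemma 1, and let first $d\to\infty$ and then $\varepsilon\to0$.

*The local case.* Put $r:=(1-\varepsilon)\kappa$ and use the rule $y\mapsto y-\varepsilon\operatorname{sgn}(y)\lfloor|y|/\varepsilon\rfloor$. Then $f_1\le Cr1_{[-\varepsilon,\varepsilon]}$, so (3.3) holds, and (ii) is immediate. The stronger form of (iii) holds because $(1-r)^s\ge\beta$. Moreover,
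$$\mathbb EY_1^2-1\ge(1-\varepsilon)^2\kappa\left[\int_{-1/\varepsilon}^{1/\varepsilon}y^2\varphi(y)\,dy-\varepsilon^2\right],$$
and we conclude as before. ∎

### 3.2. The upper bounds

It suffices to treat $\Sigma=I$ and $k=1$. Indeed, $LX$ is standard normal, and taking preimages under $L$ turns constraints on $\lfloor s/k\rfloor$ coordinates into constraints on at most $s$ coordinates. This preserves convexity and volume ratios. Replacing $s$ by $\lfloor s/k\rfloor$ preserves (2.1) and multiplies $\kappa$ and $\rho$ by $k+o(1)$.

We start from a crude region. Split the coordinates into $\lceil d/s\rceil$ blocks $J$ of size at most $s$, and put
$$B:=\big\{x:\ \|x_J\|_2^2\le|J|+2\sqrt{2s\log d}+4\log d\ \text{ for all blocks }J\big\}.$$
The inequality $P(\chi_n^2\ge n+2\sqrt{nt}+2t)\le e^{-t}$ of Laurent and Massart (2000), and summation over the blocks, give
$$P(X\notin B)\le\frac1d,\qquad H\le\frac d2+Cd\sqrt{\frac{\log d}s}\quad\text{on }B. \tag{3.4}$$
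The next lemma trims $B$ by random constraints. We write $P^*$ and $\mathbb E^*$ for the randomness of the construction.

**Lemma 3.** *Fix $\varepsilon\in(0,1]$, and let $1\le\tau=o(d)$ and $0\le\delta=o(d)$. Let $\Psi$ be positive and increasing on $(0,\infty)$, with $(\log\Psi)'\ge1/\tau$ on $(0,(1+\varepsilon)d/2]$. Let $\xi\ge0$ be a random continuous function on $\mathbb R^d$ such that*

*(a) $\mathbb E^*\xi(x)\le\Psi(H(x)+\delta)$ outside a set of Gaussian probability $O(1/d)$;*

*(b) $\mathbb E^*\xi(x)\ge\frac12\Psi(H(x))$ for all $x\in B$ outside a set of volume at most $v(h)$.*

*Then some intersection $A$ of $B$ with countably many sublevel sets of realizations of $\xi$ satisfies $P(X\in A)\ge1-\alpha$ and*
$$d\,\Delta(A)\le\tau\log\tau+\delta+C(\tau+\log d).$$

*Proof.* Choose $C_0\ge2$ with $2e^{-C_0/4}\le\alpha/2$, and put $u_0:=h+1+\delta+C_0\tau$. Both $u_0$ and $\max_BH$ are at most $(1+\varepsilon)d/2$. For independent copies $\xi_n$ of $\xi$, let
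$$A:=B\cap\bigcap_{n\ge1}\{\xi_n\le n\Psi(u_0)\},\qquad R(x):=\frac{\mathbb E^*\xi(x)}{\Psi(u_0)}.$$
The sum $\sum_{n\ge1}P^*(\xi(x)>n\Psi(u_0))$ lies between $R(x)-1$ and $R(x)$. Hence, for $x\in B$,
$$P^*(x\notin A)\le R(x),\qquad P^*(x\in A)\le e^{1-R(x)}. \tag{3.5}$$

*Coverage.* For $x\in B$ satisfying (a), we get $P^*(x\notin A)\le\min\{1,e^{(H(x)+\delta-u_0)/\tau}\}$. Let $\Lambda(u):=P(H(X)>u)$ and let $E$ be a standard exponential variable. Integrating over $x$ gives
$$\mathbb E^*P(X\notin A)\le\mathbb E\,\Lambda\big(h+1+\tau(C_0-E)\big)+O(1/d). \tag{3.6}$$
Put $\alpha':=\Lambda(h+1)\in[\alpha/2,\alpha-cd^{-1/2}]$. The Gamma density is log-concave, and hence so is $\Lambda$. Thus, for some $z>0$,
$$\Lambda(h+1+\tau u)\le\alpha'e^{-zu}\quad\text{for all }u\in\mathbb R.$$
If $z\le\frac12$, the expectation on the right of (3.6) is at most $\alpha'e^{-C_0z}/(1-z)\le\alpha'$. If $z>\frac12$, splitting at $E=C_0/2$ bounds it by $e^{-C_0/2}+e^{-C_0/4}\le\alpha'$. By Markov's inequality, $A$ has coverage at least $1-\alpha$ with $P^*$-probability at least $cd^{-1/2}$.

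*Volume.* Let $x\in B$ satisfy (b), and put $u:=H(x)-u_0$. If $u\ge0$, then (3.5) gives
$$e^uP^*(x\in A)\le\exp\big(u+1-\tfrac12e^{u/\tau}\big)\le e^{\tau\log(2\tau)}.$$
For $u<0$, the left side is trivially at most $e^{\tau\log(2\tau)}$. Since $\int e^{u_0-H(x)}dx=v(u_0)$, it follows that
$$\mathbb E^*V(A)\le v(h)+v\big(u_0+\tau\log(2\tau)\big).$$
With $P^*$-probability at least $1-1/d$, the volume is at most $d$ times this bound. Some realization therefore has both properties, and (2.2) completes the proof. ∎

*Proof of the upper bound for $\Delta^{loc}$.* Take $\xi(x):=\prod_{i=1}^sx_{I_i}^2$ with independent uniform indices $I_i$. Then $\mathbb E^*\xi(x)=\Psi(H(x))$ for $\Psi(u)=(2u/d)^s$. Lemma 3 applies with $\delta=0$ and $\tau=(1+\varepsilon)d/(2s)$. It gives $\Delta^{loc}\le(1+\varepsilon+o(1))\kappa/2$ for every fixed $\varepsilon\in(0,1]$. ∎

To obtain convex constraints, we replace the factors $x_j^2$ by log-convex ones. Most of these factors will equal one at any typical point, so they will not use up any of the $s$ available coordinates.

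**Lemma 4.** *There is a measure $\nu$ on pairs $(\omega,t)\in(0,\infty)\times[0,a]$, of total mass $\Theta\in[4a^2,7a^2]$, such that*
$$g(x):=\int\big(e^{\omega(|x|-t)_+}-1\big)\,d\nu,\qquad b(x):=\nu\{(\omega,t):t<|x|\}$$
*satisfy $g(x)=x^2/2$ for $|x|\le a$, as well as*
$$\frac{x^2}2\le g(x)\le\Theta\,a^{|x|/a}\quad\text{for all }x,\qquad \int b\varphi\le(1+o(1))\sqrt{\frac2\pi}\,\frac a{\log a}.$$

*Proof.* Put $K:=\log a$, $\omega_1:=a^{-1}\log(a/K^3)$ and $\omega_2:=1/(2a)$. On $[0,a]$ define
$$p_1(t):=\begin{cases}t,&t\le K,\\ Ke^{\omega_1(t-K)},&t>K,\end{cases}\qquad p_2(t):=t-p_1(t),\qquad w_i:=\frac{p_i'}{\omega_i}-p_i .$$
On $(0,K)$ we have $0\le w_1\le1/\omega_1$ and $w_2=0$. On $(K,a)$ we have $w_1=0$ and $0\le p_1'\le1/K\le\frac12$. There $\frac12\le p_2'\le1$ and $0\le p_2\le a$, so $0\le w_2\le2a$.

Let $\nu$ have density $w_i$ on $\{\omega_i\}\times[0,a]$ for $i=1,2$, and an additional atom of mass $4a^2$ at $(\omega_2,a)$. Then $4a^2\le\Theta\le K/\omega_1+6a^2\le7a^2$. We have $g(0)=0$ and, for $0<x<a$,
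$$g'(x)=\sum_{i=1}^2\int_0^xe^{\omega_i(x-t)}\big(p_i'(t)-\omega_ip_i(t)\big)\,dt=p_1(x)+p_2(x)=x .$$
For $x>a$, the two densities contribute at least $a^2/2+a(x-a)$ to $g(x)$, by convexity. The atom contributes $4a^2(e^{(x-a)/(2a)}-1)\ge(x-a)^2/2$. Hence $g(x)\ge x^2/2$.

The upper bound on $g$ follows from $\omega_i\le(\log a)/a$. Finally, for a standard normal variable $Z_1$,
$$\int b\varphi=\int P(|Z_1|>t)\,d\nu\le\frac{\mathbb E|Z_1|}{\omega_1}+6a^2P(|Z_1|>\log a),$$
and the last term tends to zero. ∎

*Proof of the upper bound for $\Delta^{sp}$.* Put $\bar b:=2+\int b\varphi$ and $m:=\lfloor s\Theta/\bar b\rfloor\ge s$. Draw independent triples $(I_i,U_i,T_i)$, $i\le m$, where $I_i$ is a uniform index and $(U_i,T_i)\sim\nu/\Theta$ is independent of it. Define
$$F(x):=\max_{S\subset\{1,\dots,m\},\,|S|=s}\ \sum_{i\in S}U_i\big(|x_{I_i}|-T_i\big)_+,\qquad \xi:=e^F .$$
Every sublevel set of $\xi$ is $s$-sparsely convex. Let $\bar F\ge F$ be the sum of all $m$ terms. By independence,
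$$\mathbb E^*e^{\bar F(x)}=\Psi\Big(\sum_jg(x_j)\Big),\qquad\Psi(u):=\Big(1+\frac u{d\Theta}\Big)^m. \tag{3.7}$$
On $(0,d]$ we have $(\log\Psi)'\ge1/\tau$, where $\tau:=d(\Theta+1)/m\sim\bar b\,d/s=o(d)$. We verify the conditions of Lemma 3 with $\varepsilon=1$ and $\delta=d\kappa$.

*Condition (a).* Put $\tilde g(x):=g(x)-x^2/2\ge0$. By (3.7), it suffices to show that $P(\sum_j\tilde g(X_j)>d\kappa)=O(1/d)$. Lemma 4 and the Gaussian tail bound give
$$\mathbb E\tilde g(X_1)\le2\Theta\int_a^\infty a^{x/a}\varphi(x)\,dx\le2\Theta a\,e^{-a^2/2}=2\Theta a\,\kappa\,e^{1/2-a}\le\kappa/4 .$$
For $|x|\le2\sqrt{\log d}$ we have $\tilde g(x)\le g_*:=7a^{2+2\sqrt{\log d}/a}$.

We claim that $\log g_*=o(\ell)$. If $s\le\sqrt d$, then $\ell\ge\frac12\log d$ and $\log g_*=O(\sqrt{\log d})$. If $s>\sqrt d$, then $a\ge\frac12\sqrt{\log d}$ and $\log g_*=O(\log\log d)$. This proves the claim.

Since $e^u\le1+2u$ on $[0,1]$, the exponential Markov inequality gives
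$$P\Big(\sum_j\min\{\tilde g(X_j),g_*\}>d\kappa\Big)\le\exp\Big(-\frac{d\kappa}{2g_*}\Big)\le\frac1d .$$
As $P(\|X\|_\infty>2\sqrt{\log d})\le2/d$, condition (a) follows.

*Condition (b).* By Hoeffding's inequality, the set where $\sum_jb(x_j)>d(\bar b-1)$ has Gaussian probability at most $e^{-2d/\Theta^2}$. By (3.4), its intersection with $B$ has volume at most
$$v\Big(\frac d2+Cd\sqrt{\frac{\log d}s}-\frac{2d}{\Theta^2}\Big)\le v(h),$$
because $a^8(\log d)/s=a^8\kappa+a^8(\log s)/s\to0$.

Take any other $x\in B$. Since $g(t)\ge t^2/2$, there is a point $y$ on the segment from $0$ to $x$ with $\sum_jg(y_j)=H(x)\le d$. We have $F(x)\ge F(y)$, and $F(y)=\bar F(y)$ whenever at most $s$ terms of $\bar F(y)$ are positive.

Consider the law with density $e^{\bar F(y)}/\Psi(H(x))$ relative to $P^*$. Under this law the triples are still i.i.d., and each term is positive with probability
$$\frac{\sum_j\big(g(y_j)+b(y_j)\big)}{d\Theta+H(x)}\le\frac{d+d(\bar b-1)}{d\Theta}\le\frac sm .$$
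A binomial variable with integer mean $s$ has median $s$ (Kaas and Buhrman, 1980). So, with probability at least one half under this law, at most $s$ terms are positive. Hence $\mathbb E^*\xi(x)\ge\frac12\Psi(H(x))$, which is (b).

Since $\log\tau=\ell+O(\log a)\sim\ell$, Lemmas 3 and 4 now give
$$\Delta^{sp}\le(1+o(1))\,\bar b\,\kappa+O(\kappa)\le(1+o(1))\,\rho .$$
This completes the proof of Theorem 2. ∎

## 4. Examples

We first return to the regions of Klaassen (2021). Suppose that $s$ divides $d$, and split the coordinates into blocks $J$ of size $s$. Let $A_p:=\{x:\max_J\|x_J\|_p\le c_p\}$, with $c_p$ chosen to give coverage $1-\alpha$.

**Proposition 1.** *If (2.1) holds and $\Sigma=I$, then $\Delta(A_p)\ge\Delta(A_2)=(1+o(1))\sqrt\kappa$ for every $p\in[1,\infty]$.*

*Proof.* Each factor of $A_p$ has Gaussian probability $(1-\alpha)^{s/d}$. The Euclidean ball has the least volume among such sets, which gives the inequality.

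Next, $P(\chi_s^2>c_2^2)=e^{-\ell+O(1)}$. Since $\ell\to\infty$ and $\ell=o(s)$, the moderate deviation principle gives $\log P(\chi_s^2>s+2t\sqrt{s\ell})\sim-t^2\ell$ for fixed $t>0$. Thus $c_2^2/s=1+(2+o(1))\sqrt\kappa$. By Stirling's formula and (2.2),
$$\Delta(A_2)=\frac12\log\frac{c_2^2}s+O\Big(\frac{\log s}s+\frac1{\sqrt d}\Big)=(1+o(1))\sqrt\kappa.\qquad∎$$

For $\Sigma=I$ and under (2.1), the three classes therefore compare as follows.

| Regions | Smallest $\Delta(A)$, up to a factor $1+o(1)$ |
|---|---|
| $\ell_p$-balls on disjoint blocks | $\sqrt\kappa$ |
| $s$-sparsely convex sets | $\frac4{\sqrt\pi}\,\kappa\sqrt{\log(1/\kappa)}\,/\log\log(1/\kappa)$ |
| $s$-local sets | $\kappa/2$ |

The simulations in Klaassen (2021) use $\Sigma=(\phi^{|i-j|})_{i,j}$ with fixed $\phi\in[0,1)$. Here Theorem 2 applies with $k=2$, taking
$$(Lx)_1=x_1,\qquad (Lx)_j=\frac{x_j-\phi x_{j-1}}{\sqrt{1-\phi^2}}\quad(j\ge2).$$
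The operator norm of $L$ is at most $(1+\phi)/\sqrt{1-\phi^2}$, and $\operatorname{tr}(L^TL)/d\to(1+\phi^2)/(1-\phi^2)$. Under (2.1) it follows that
$$\frac{1+\phi^2}{(1+\phi)^2}-o(1)\le\frac{\Delta^{sp}}\rho\le2+o(1).$$
The constant on the left is at least $\frac12$. So the gap is determined within a factor of four for every fixed $\phi$.

## 5. Conclusion

For independent Gaussian coordinates and sparsity in the range (2.1), we determined the exact first-order volume gap between the best sparsely convex region and the ellipsoid. Overlapping constraints improve the gap $\sqrt\kappa$ of block regions to nearly $\kappa$. The remaining factor of order $\sqrt{\log(1/\kappa)}/\log\log(1/\kappa)$ is caused by convexity and cannot be removed.

The upper bounds are existence results for known covariance, and we do not claim that the regions are cheap to compute. Using them for non-Gaussian sums would require a Gaussian approximation with growing $s$, which we have not addressed. Our bounds also leave open the exact constant for correlated coordinates and the value of the gap when $s$ is proportional to $\log d$.
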